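# The Price of Concentration in Fair Set Covering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair lottery over set covers meets every group quota in each outcome and covers each individual with a prescribed probability. Duppala et al. [2026] further require the realized coverage of each class of similar individuals to be concentrated. For frequency $f$, set size $\Delta$ and $\ell$ groups, they obtain concentration parameter $O(\Delta)$ at expected weight $f\,\mathrm{OPT}+2\ell$. We determine how much of this loss is forced by concentration itself, regardless of running time. For all $f,\Delta\ge2$, the least factor at which the concentration parameter can be bounded in terms of $f$ and $\Delta$ is $\Theta(\min\{f,\sqrt{\log\Delta}\})$. For fixed $f$, this factor tends to exactly $f$ as $\Delta\to\infty$. For large $\Delta$ and $f\ge\Delta$, it is within an additive $7$ of $\sqrt{\pi\ln\Delta}$. The lower bounds need no complexity assumption, and use a number of classes that depends on the parameters but not on the instance size. The upper bounds are existential. We also show that the concentration parameter must be $\Omega(\Delta)$ on certain star forests, so it cannot be bounded in terms of degeneracy.

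## 1 Introduction

A covering problem asks for a cheap collection of facilities that serves a population. When serving everyone is too expensive, a planner can hold a lottery and promise each person some probability of service. Such a promise says little about any single drawing. A health agency that sends all its mobile clinics to one random district may keep every promise, yet leave entire districts unserved each time.

Lotteries of this kind were studied for center problems by Harris et al. [2019] and Anegg et al. [2022]. Duppala et al. [2026] combine them with the group quotas of partition set cover [Bera et al., 2014], and call the resulting problem FAIRSC-IF. They also introduce a criterion, $\beta$-PROBABLYINDFAIR, under which the coverage of individuals with similar promises must obey a Bernstein-type bound. Their algorithm for this criterion loses a factor $f$, the maximum number of sets containing an element.

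A factor $f$ is familiar in covering as a computational barrier. In this paper we show that, once concentration is required, it is also a barrier to existence: when $\Delta$ is large enough, substantially cheaper concentrated lotteries need not exist. We then determine the order of the loss for all $f,\Delta\ge 2$.

## 2 Preliminaries and Problem Formulation

An instance has a ground set $\mathcal P$ of $n$ elements and sets $S_1,\dots,S_m$ with weights $w_i\in[0,1]$. It also has groups $P_1,\dots,P_\ell\subseteq\mathcal P$ with quotas $k_1,\dots,k_\ell$, and a requirement $p_j\in[0,1]$ for each element $j$. Every element lies in at most $f$ sets, and every set has at most $\Delta$ elements.

**Definition of a fair lottery.** A *lottery* is a random collection $C$ of sets. Let $Y_j$ indicate that $C$ covers $j$, and write $y_j=\mathbb E Y_j$ and $Y(K)=\sum_{j\in K}Y_j$. The lottery is *fair* if $Y(P_c)\ge k_c$ with probability one for every $c$, and $y_j\ge p_j$ for every $j$. We consider only instances that have a fair lottery, and $\mathrm{OPT}$ is the least expected weight of one. A *product lottery* selects each $S_i$ independently, with some probability $\mu_i\in[0,1]$.

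**Definition of $\beta$-PROBABLYINDFAIR.** Following Bansal [2019], call $Y(K)$ *$\beta$-concentrated* if for all $t>0$,

$$
\Pr[Y(K)-\mathbb EY(K)\ge t]\le\exp\left(-\frac{t^2}{2\beta\left(\sum_{j\in K}y_j(1-y_j)+t/3\right)}\right).\tag{1}
$$

Fix $q\in[1/2,1)$ throughout. Given an integer $k$, the *classes* are $\mathcal Q_r=\{j:q^{r+1}<p_j\le q^r\}$ for $0\le r<k$, together with $\mathcal Q_k=\{j:p_j\le q^k\}$. A lottery is $\beta$-PROBABLYINDFAIR if every $Y(\mathcal Q_r)$ is $\beta$-concentrated [Duppala et al., 2026]. Two requirements that exceed $q^k$ and differ by a factor of at least two lie in different classes.

**Lemma 1.**
*(i) Under a product lottery, (1) holds with $\beta=\Delta$ for every $K\subseteq\mathcal P$, and so does the same bound on the lower tail.*
*(ii) If $Y(K)$ is $\beta$-concentrated, then $\mathbb E|Y(K)-\mathbb EY(K)|\le\sqrt{2\pi\beta|K|}$.*

*Proof.* Part (i) is the standard bound for read-$\Delta$ families (compare Gavinsky et al. [2015]). Finner's inequality [Finner, 1992] concerns nonnegative functions $h_j$ of independent variables, each variable being an argument of at most $\Delta$ functions. It states that $\mathbb E\prod_jh_j\le\prod_j(\mathbb Eh_j^\Delta)^{1/\Delta}$. Taking $h_j=e^{\pm\theta(Y_j-y_j)/\Delta}$ with $\theta>0$ bounds either tail by

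$$
\Big(e^{-\theta t}\prod_{j\in K}\mathbb Ee^{\pm\theta(Y_j-y_j)}\Big)^{1/\Delta}.
$$

The inner expression is the Chernoff bound for independent variables. Optimizing $\theta$ bounds it by the right side of (1) with $\beta=1$.

For (ii), deviations never exceed $|K|$, so the upper tail is at most $e^{-t^2/(2\beta|K|)}$. Integrate over $t>0$ and use $\mathbb E|Z-\mathbb EZ|=2\,\mathbb E(Z-\mathbb EZ)_+$. □

**Performance criteria.** The *price of concentration* $\Pi(f,\Delta)$ is the infimum of those $\alpha$ for which some finite $\beta$ has the following property. For every $k$, every instance with parameters $f,\Delta$ has a fair $\beta$-PROBABLYINDFAIR lottery of expected weight at most $\alpha\,\mathrm{OPT}$.

Our lower bounds take a stronger form.

**Definition 1.** A factor $\alpha>0$ is *unattainable for $(f,\Delta)$* if there are constants $\gamma>0$ and $k$, and instances with $n$ arbitrarily large, such that the following holds. The instances have frequency at most $f$, set size at most $\Delta$, unit weights, and no group requirement ($\ell=1$, $k_1=0$). Every fair lottery of expected weight at most $\alpha\,\mathrm{OPT}+\gamma n$ has both of these defects:

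- **(a)** It is not $\beta$-PROBABLYINDFAIR for any $\beta<\gamma n$.
- **(b)** Some $K\subseteq\mathcal P$ has $\Pr\big[Y(K)\le\sum_{j\in K}p_j-\gamma n\big]\ge\gamma$.

Defect (a) gives $\Pi(f,\Delta)\ge\alpha$, even if an additive term depending arbitrarily on $f,\Delta,\ell$ is allowed. Defect (b) does not refer to classes at all. It says that, with constant probability, a fixed subpopulation falls short of its promised coverage by $\Omega(n)$.

## 3 Related Work and Contributions

For partition set cover, Inamdar and Varadarajan [2018] give an $O(f+\log\ell)$-approximation. Bajpai et al. [2025] treat a constant number of groups, using concentration as a tool in rounding. The closest work is Duppala et al. [2026]. Their Theorem 3 applies the rounding of Bansal [2019] to obtain $\beta=O(\Delta)$ at weight $f\,\mathrm{OPT}+2\ell$. Their Theorem 4 asserts $\beta=\Theta(\kappa)$ at the same weight for $\kappa$-degenerate families. We know of no earlier lower bound on the weight that concentration requires in this model.

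### 3.1 Limitations of prior techniques

Beating the factor $f$ for set cover is hard under the Unique Games Conjecture [Khot and Regev, 2008], and Karthik C. S. and Minzer [2026] prove NP-hardness for $f\ge4$. Hardness results and integrality gaps for ordinary set cover say nothing about $\Pi$, because an optimal cover is deterministic and hence perfectly concentrated.

The correlation gap of Agrawal et al. [2010] compares correlated and independent distributions with the same marginals. Here the planner may change the marginals, and may use any concentrated distribution.

### 3.2 Our Contributions

We prove that for all $f,\Delta\ge2$,

$$
\Pi(f,\Delta)=\Theta\big(\min\{f,\sqrt{\ln\Delta}\}\big),
$$

and we find the sharp constant at both extremes.

1. For $f,\Delta\ge2$, a fair lottery with $\beta=\Delta$ exists at weight $\min\{f,\sqrt{\pi\ln\Delta}+7\}\cdot\mathrm{OPT}$, with no additive term (Theorem 1). We make no claim about the time needed to find it.
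2. For each $\eta\in(0,1)$, the factor $(1-\eta)f$ is unattainable once $\ln\Delta\ge c_\eta f^2$ (Theorem 2). So the factor $f$ of Duppala et al. is unconditionally optimal among guarantees valid for all $\Delta$.
3. For large $\Delta$ and $f\ge\Delta$, the factor $\sqrt{\pi\ln\Delta}-7$ is unattainable (Theorem 3).
4. The order $\beta=O(\Delta)$ is optimal even for $1$-degenerate families (Theorem 4). This contradicts Theorem 4 of Duppala et al. as stated.

Several ingredients are borrowed. The repair step in Theorem 1 is the usual alteration argument, as in Saket and Sviridenko [2012]. Theorem 2 uses a noisy version of the biased long-code hypergraphs of Dinur et al. [2005] and Khot and Regev [2008], with random sparsification in the spirit of Trevisan [2001]. Its analysis rests on a reverse hypercontractive inequality of the type studied by Borell [1982] and Mossel et al. [2013]. The gadget for Theorem 3 is a multiscale relative of the textbook integrality gap over $\mathbb F_2^d$ [Vazirani, 2001].

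## 4 Constructing Concentrated Lotteries

Fix an optimal lottery, and let $x_i$ be the probability that it selects $S_i$. Then

$$
\sum_iw_ix_i=\mathrm{OPT},\qquad \sum_{i:j\in S_i}x_i\ge p_j\quad\text{for all }j.
$$

We draw independent samples $C_1,C_2,\dots$ from this lottery, use them to define a product lottery, and then fix a good outcome of the samples. The sets in $C_1$ receive probability one, which secures all group quotas. Later samples receive decreasing intensities

$$
a_s=\frac{D}{s(s-1)}\quad(s\ge2),\qquad D=\ln\Delta>0.
$$

The next lemma shows that this one sequence serves every level of requirement.

**Lemma 2.** *Let $L>0$, and let $\xi_1,\xi_2,\dots$ be independent bits with $\Pr[\xi_s=0]\le e^{-L}$. Then*

$$
\Pr\Big[\xi_1=0\ \text{ and }\sum_{s\ge2}a_s\xi_s\le L-3\Big]\le\frac1\Delta.
$$

*Proof.* Put $\theta=D/L$ and $u_s=\theta a_s=L\theta^2/(s(s-1))$. Let $t\ge1$ be the integer with $t(t-1)\le\theta^2<t(t+1)$.

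For $2\le s\le t$ we have $u_s\ge L$, so $\mathbb Ee^{-u_s\xi_s}\le2e^{-L}$. For $s>t$ we have $u_s\le L$, and convexity gives $e^{u_s}-1\le(u_s/L)e^L$. Hence

$$
\mathbb Ee^{-u_s\xi_s}\le e^{-u_s}\big(1+e^{-L}(e^{u_s}-1)\big)\le e^{-u_s+u_s/L}.
$$

Since $\sum_{s>t}u_s=L\theta^2/t$, Markov's inequality bounds the logarithm of the probability by

$$
\theta(L-3)-L\Big(t+\frac{\theta^2}t\Big)+(t-1)\ln2+\frac{\theta^2}t.
$$

Now $t+\theta^2/t\ge2\theta$, $t-1\le\theta$, and $\theta\le\sqrt2\,t$. So the expression is at most $-\theta L+\theta(\ln2+\sqrt2-3)\le-D$. □

**Theorem 1.** *Let $f,\Delta\ge2$. Every instance has a fair product lottery of expected weight at most*

$$
\min\{f,\ \sqrt{\pi\ln\Delta}+7\}\cdot\mathrm{OPT}.
$$

*Under this lottery, both tails of $Y(K)$ satisfy (1) with $\beta=\Delta$, for every $K\subseteq\mathcal P$.*

*Proof.* Concentration follows from Lemma 1. We give one construction for each factor.

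*The factor $f$.* Set $\mu_i=1$ if $S_i\in C_1$ or $x_i\ge1/f$. Otherwise set $\mu_i=1-(1-fx_i)^{1/f}$. An element $j$ that is not covered surely is missed with probability

$$
\prod_{i:j\in S_i}(1-fx_i)^{1/f}\le1-\sum_{i:j\in S_i}x_i\le1-p_j,
$$

by the AM–GM inequality after padding the product to $f$ factors. Thus the lottery is fair.

If $x_i<1/f$, then $(1-fx_i)^{1-1/f}\le1-(f-1)x_i\le1-x_i$. Averaging over $C_1$ gives

$$
\mathbb E[1-\mu_i]=(1-x_i)(1-fx_i)^{1/f}\ge1-fx_i.
$$

Hence $\mathbb E\mu_i\le fx_i$ for every $i$, and some outcome of $C_1$ gives weight at most $f\,\mathrm{OPT}$.

*The factor $\sqrt{\pi D}+7$.* Put $a_1=\infty$ and

$$
\mu_i=1-\exp\Big(-4x_i-\sum_{s:S_i\in C_s}a_s\Big).
$$

The function $1-e^{-u}$ is subadditive, and $a_s\le D/(s-1)^2$ for $s\ge2$. Therefore

$$
\mathbb E\mu_i\le x_i\Big(5+\int_0^\infty(1-e^{-D/u^2})\,du\Big)=x_i\big(5+\sqrt{\pi D}\big).
$$

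Fix $j$, and let $\xi_s$ indicate that $C_s$ covers $j$. The product lottery misses $j$ with probability at most $\exp(-4p_j-\sum_{s:\xi_s=1}a_s)$. Call $j$ *deficient* if this exceeds $1-p_j$.

If $p_j\le3/4$, then $j$ is never deficient, since $e^{-4p_j}\le1-p_j$. If $p_j=1$, it is not deficient because $\xi_1=1$. In the remaining case, Lemma 2 with $L=-\ln(1-p_j)$ shows that $j$ is deficient with probability at most $1/\Delta\le4p_j/(3\Delta)$.

For every deficient $j$, raise to one the probability of a cheapest set containing $j$. Let $b_j$ be the weight of that set. Any collection $C$ satisfies $\sum_{j\text{ covered by }C}b_j\le\Delta w(C)$, so $\sum_jp_jb_j\le\Delta\,\mathrm{OPT}$. The repairs therefore cost at most $\frac43\mathrm{OPT}$ in expectation. The repaired lottery is fair, and some outcome of the samples gives the claimed weight. □

## 5 Lower Bounds for $\beta$-PROBABLYINDFAIR Lotteries

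We first show that a lower bound against product lotteries lifts to one against all concentrated lotteries, with a controlled increase in set size. We then construct two instances that are bad for product lotteries.

### 5.1 From product lotteries to concentrated lotteries

A *gadget* is an instance with unit weights, no group requirement, and $\varepsilon_j:=1-p_j\in(0,1/2]$ for all $j$. Its sets may be repeated or empty. For $\mu\in[0,1]^m$, let

$$
F_j(\mu)=\prod_{i:j\in S_i}(1-\mu_i).
$$

For $W\ge1$, the gadget is *$W$-resistant* if every $\mu$ with $\|\mu\|_1\le W$ has an element $j$ with $F_j(\mu)\ge8\varepsilon_j$.

**Lemma 3.** *Suppose a $W$-resistant gadget has $m$ sets, frequency at most $f$, and a fair lottery of expected weight $\omega$. Put*

$$
H=\min\{f,\ W\ln(em)\},\qquad g_j=\lceil4H/\varepsilon_j\rceil.
$$

*If $\Delta\ge1+\max_i\sum_{j\in S_i}g_j$, then every positive $\alpha<(W-1)/\omega$ is unattainable for $(f,\Delta)$.*

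*Proof.* Choose an integer $h\ge1$ with $\alpha(\omega+m2^{-h})<W-1$. Let $n_0$ be the number of gadget elements, and let $N$ be large.

**Step 1: the instance.** Replace each set $S_i$ by a *cloud* of $N$ unit-weight sets. Replace each element $j$ by $g_j$ *layers* of $N$ elements each. These elements have *type* $j$ and requirement $p_j$. For each layer of type $j$ and each $i$ with $j\in S_i$, choose an independent uniformly random perfect matching between the layer and cloud $i$. Put each element in the sets to which it is matched.

Also give each set of cloud $i$ one private element with requirement $2^{-h-i}$. Choose $k$ with $q^k<2^{-h-m}$. The private elements of each cloud then form exactly one class.

The frequency is at most $f$, the set size is at most $\Delta$, and $n/N$ is a constant. Consider selecting everything with probability $2^{-h}$, and otherwise selecting whole clouds according to the gadget's lottery. This is fair, so $\mathrm{OPT}\le(\omega+m2^{-h})N$. For small enough $\gamma$, it therefore suffices to consider fair lotteries with

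$$
\mathbb E|C|\le(W-1)N.
$$

**Step 2: a mixing property.** Let $\mu_i(C)$ be the fraction of cloud $i$ that lies in $C$. Let $U_j(C)$ count the uncovered elements of type $j$. We claim that some choice of matchings satisfies, for all $C$ and $j$,

$$
|C|\le WN\ \text{ and }\ F_j(\mu(C))\ge4\varepsilon_j\quad\Longrightarrow\quad U_j(C)>2\varepsilon_jg_jN.\tag{2}
$$

Fix $C$ and $j$ satisfying the premise. In one layer, the uncovered elements are the intersection of independent uniformly random subsets of densities $1-\mu_i(C)$.

For convex functions of the sum, sampling without replacement is dominated by sampling with replacement [Hoeffding, 1963, Theorem 4]. Thus, for a fixed set $B$, a uniformly random subset $X$ of density $u$, and $z\in(0,1]$,

$$
\mathbb Ez^{|B\cap X|}\le(1-u(1-z))^{|B|}.
$$

Apply this once per cloud, starting from $z=1/2$, and multiply over the layers. We obtain

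$$
\mathbb E2^{-U_j(C)}\le\big(1-F_j(\mu(C))/2\big)^{g_jN}\le e^{-2\varepsilon_jg_jN}.
$$

The conclusion of (2) therefore fails with probability at most $e^{-(2-2\ln2)\varepsilon_jg_jN}\le e^{-2HN}$.

For fixed $j$, this event depends only on the restriction of $C$ to at most $f$ clouds. The number of restrictions of size at most $WN$ is at most $\min\{2^{fN},(em)^{WN}\}\le e^{HN}$. The total failure probability is thus at most $n_0e^{-HN}<1$. Fix matchings for which (2) holds.

**Step 3: defect (a).** Take a fair lottery with $\mathbb E|C|\le(W-1)N$, and put $\bar\mu=\mathbb E\mu(C)$. Since $\|\bar\mu\|_1\le W-1$, some $j$ has $F_j(\bar\mu)\ge8\varepsilon_j$.

The function $F_j$ is $1$-Lipschitz in the $\ell_1$ norm. So the premise of (2) holds whenever $\|\mu(C)-\bar\mu\|_1\le\varepsilon_j$. On the other hand, fairness gives $\mathbb EU_j(C)\le\varepsilon_jg_jN$, so the conclusion of (2) has probability at most $1/2$. Hence

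$$
\mathbb E\|\mu(C)-\bar\mu\|_1\ge\varepsilon_j/2.
$$

The quantity $N\mu_i(C)$ is the number of covered elements in the private class of cloud $i$. If the lottery is $\beta$-PROBABLYINDFAIR, Lemma 1(ii) bounds the left side by $m\sqrt{2\pi\beta/N}$. Therefore $\beta\ge\varepsilon_j^2N/(8\pi m^2)=\Omega(n)$.

**Step 4: defect (b).** By Markov's inequality, $|C|\le WN$ with probability at least $1/W$. For each such $C$, resistance and (2) give a type $j$ with $U_j(C)>2\varepsilon_jg_jN$. So one fixed type $j$ has this property with probability at least $1/(Wn_0)$. Let $K$ be the set of elements of that type. On this event, $Y(K)$ falls below the sum of the requirements in $K$ by more than $\varepsilon_jg_jN\ge N$.

A small enough constant $\gamma$ now satisfies Definition 1. □

### 5.2 The factor $f$ is necessary

Fix $f\ge2$ and a rational $\delta\in(0,1/10]$. Put

$$
a=\frac1f,\qquad b=\frac\delta f,\qquad\varepsilon=\frac{\delta^f}{16},\qquad x=a(1-\varepsilon)+(1-a)b\le\frac{1+\delta}f.
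$$

Consider the channel that acts independently on each bit, turning a $1$ into a $0$ with probability $\varepsilon$ and a $0$ into a $1$ with probability $b$. Let $\nu_p$ be the product measure on $\{0,1\}^R$ whose bits have mean $p$. The channel maps $\nu_a$ to $\nu_x$. Write $Tg(y)$ for the expectation of $g$ at the output when the input is $y$.

**Lemma 4.** *Let $A=32\delta^{-1}\ln(1/(\varepsilon b))$. For every $R$ and every $g:\{0,1\}^R\to[0,\infty)$,*

$$
\exp\big(\mathbb E_{\nu_a}\ln Tg\big)\ge\big(\mathbb E_{\nu_x}g^{1/A}\big)^A.
$$

The proof is in Appendix A. What matters is that $A$ is logarithmic in $1/\varepsilon$, so that $A=O_\delta(f)$. The bound of Mossel et al. [2013] for resampling noise of rate $\varepsilon$ has an exponent of order $1/\varepsilon$. That would make our set sizes doubly exponential in $f$.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $c_\eta$ such that $(1-\eta)f$ is unattainable for $(f,\Delta)$ whenever $f\ge2$ and $\ln\Delta\ge c_\eta f^2$.*

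*Proof.* Choose $\delta$ as above with $5\delta\le\eta$, and put $\rho=\delta^{Af}$. Take $R$ large. Let $V$ be a multiset of strings in $\{0,1\}^R$ whose uniform distribution is $\nu_x$. It exists because $x$ is rational, and by duplication we may assume $m=|V|>1/\delta$. We construct a hypergraph on $V$. Its vertices will be the gadget's sets, and its edges the elements.

**A random edge.** Assign each coordinate independently to a uniformly random owner in $\{1,\dots,f\}$. Let $y^s$ indicate the coordinates owned by $s$, so that $y^s\sim\nu_a$. Pass $y^1,\dots,y^f$ independently through the channel. For each output, choose a uniformly random copy of it in $V$. These at most $f$ vertices form the edge.

Let $I\subseteq V$ have size at least $\delta m$, and let $g(z)$ be the fraction of copies of $z$ that lie in $I$. Then $\mathbb E_{\nu_x}g^{1/A}\ge\mathbb E_{\nu_x}g\ge\delta$. Jensen's inequality and Lemma 4 give

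$$
\Pr[\text{the edge lies in }I]=\mathbb E\prod_{s=1}^fTg(y^s)\ge\exp\big(f\,\mathbb E_{\nu_a}\ln Tg\big)\ge\rho.
$$

Call an edge *valid* if at most $2\varepsilon R$ coordinates are zero in all of its strings. Each coordinate has this property independently, with probability at most $\varepsilon$. Since $\rho$ does not depend on $R$, we may take $R$ so large that an edge is invalid with probability at most $\rho/2$.

**Sparsification.** Draw $M=\lceil2m/\rho\rceil\le 3m/\rho$ edges independently, and keep the valid ones. Since $2^me^{-\rho M/2}<1$, there is an outcome in which every set of at least $\delta m$ vertices contains a kept edge.

At most $\delta m$ vertices have degree greater than $3f/(\delta\rho)$. Delete all edges that meet them. Now every degree is at most $3f/(\delta\rho)$, and every set of at least $2\delta m$ vertices still contains an edge.

**The gadget.** Give each edge $j$ the requirement $1-2\varepsilon$, so that $8\varepsilon_j=\delta^f$. Pick a uniformly random coordinate and select all vertices that have a $1$ there. This lottery is fair because the edges are valid, and its weight is $\omega=xm$.

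Put $W=(1-3\delta)m$ and suppose $\|\mu\|_1\le W$. At least $2\delta m$ vertices have $\mu_v\le1-\delta$, since otherwise $\|\mu\|_1>(1-2\delta)(1-\delta)m\ge W$. These vertices contain an edge $j$, and $F_j(\mu)\ge\delta^f=8\varepsilon_j$. Thus the gadget is $W$-resistant. Moreover,

$$
\frac{W-1}\omega>\frac{1-4\delta}{1+\delta}\,f\ge(1-\eta)f.
$$

Lemma 3 applies as soon as $\Delta\ge1+\frac{3f}{\delta\rho}\lceil2f/\varepsilon\rceil$. The logarithm of this threshold is $O_\delta(f^2)$. □

### 5.3 The factor $\sqrt{\pi\ln\Delta}$ is necessary

The gadget above uses a single level of requirement. To match the constant in Theorem 1, we use one level for each number of sets that the planner might select with high probability.

**Theorem 3.** *For all sufficiently large $\Delta$ and all $f\ge\Delta$, the factor $\sqrt{\pi\ln\Delta}-7$ is unattainable for $(f,\Delta)$.*

*Proof.* Put

$$
d=\lfloor\log_2\Delta-3\log_2\log_2\Delta\rfloor,\qquad D'=d\ln2,\qquad W=\sqrt{\pi D'}-5.
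$$

For $0\le t<d$, let $c_t=\lfloor d/(t+1)\rfloor$. Then $c_t\ge1$ and $t+c_t\le d$.

The gadget has one set $S_z$ for each $z\in\mathbb F_2^d$. It has one element $(t,E)$ for each $0\le t<d$ and each $t$-dimensional subspace $E$ of $\mathbb F_2^{t+c_t}$. This element has requirement $1-2^{-c_t}$. It belongs to $S_z$ when the first $t+c_t$ coordinates of $z$ form a vector outside $E$. Selecting one uniformly random set is fair, so we may take $\omega=1$.

**Resistance.** Suppose $F_j(\mu)<8\varepsilon_j$ for every $j$. We show that $\|\mu\|_1>W$. Put $\lambda_z=-\ln(1-\mu_z)\in[0,\infty]$.

Fix $u>0$, and let $t$ be the number of $z$ with $\lambda_z>u$. If $t<d$, the projections of these $t$ vectors to $\mathbb F_2^{t+c_t}$ lie in some $t$-dimensional subspace $E$. None of their sets contains $(t,E)$. The assumption on this element gives

$$
\sum_{z:\lambda_z\le u}\lambda_z\ge(c_t-3)\ln2\ge\frac{D'}{t+1}-3.
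$$

The final lower bound also holds for $t\ge d$, since it is then negative. By the AM–GM inequality,

$$
\sum_z\min\{\lambda_z,u\}\ge tu+\frac{D'}{t+1}-3\ge2\sqrt{D'u}-u-3.
$$

Now $\int_0^\infty\min\{\lambda,u\}e^{-u}\,du=1-e^{-\lambda}$. Integrating against $e^{-u}$ therefore gives

$$
\|\mu\|_1\ge2\sqrt{D'}\,\Gamma(3/2)-4=\sqrt{\pi D'}-4>W.
$$

**Set size.** At level $t$ there are at most $4\cdot2^{tc_t}$ subspaces. In Lemma 3 we have $H\le W\ln(e2^d)=O(d^{3/2})$ and $g_{(t,E)}\le5H2^{c_t}$. Hence

$$
1+\sum_jg_j\le1+20H\sum_{t<d}2^{(t+1)c_t}=O(d^{5/2}2^d),
$$

which is at most $\Delta$ for large $\Delta$. The frequency is at most $2^d\le f$. Finally, $W-1=\sqrt{\pi\ln\Delta}-6-o(1)$, so Lemma 3 completes the proof. □

**Corollary 1.** *For all $f,\Delta\ge2$, we have $\Pi(f,\Delta)=\Theta(\min\{f,\sqrt{\ln\Delta}\})$ with absolute constants. For fixed $f\ge2$, $\lim_{\Delta\to\infty}\Pi(f,\Delta)=f$. For large $\Delta$ and $f\ge\Delta$, $|\Pi(f,\Delta)-\sqrt{\pi\ln\Delta}|\le7$.*

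*Proof.* Theorem 1 gives the upper bounds, and Theorems 2 and 3 give the two sharp lower bounds. For the general lower bound, put

$$
f'=\min\big\{f,\ \big\lfloor\sqrt{(\ln\Delta)/c_{1/2}}\big\rfloor\big\}.
$$

If $f'\ge2$, Theorem 2 gives $\Pi(f,\Delta)\ge\Pi(f',\Delta)\ge f'/2$. Otherwise $\ln\Delta$ is bounded by an absolute constant, and $\Pi\ge1$ suffices. □

We have not determined the leading constant in the range between Theorems 2 and 3.

## 6 Limits of Concentration for Degenerate Set Families

In the terminology of Duppala et al. [2026], a family is *$\kappa$-degenerate* if it has an ordering in which each set adds at most $\kappa$ elements to the union of its predecessors. Consider vertex cover on a forest of stars, where the edges are the elements and the vertices are the sets. Here $f=2$, and listing the leaves first shows that the family is $1$-degenerate.

**Theorem 4.** *For all $\alpha\ge1$ and $B\ge0$, there are $c>0$ and $k$ such that the following holds for every large $\Delta$. Some unit-weight vertex cover instance on a forest of stars with $\Delta$ edges each, with no group requirement, has no fair $\beta$-PROBABLYINDFAIR lottery with $\beta<c\Delta$ and expected weight at most $\alpha\,\mathrm{OPT}+B$.*

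*Proof.* Take $r=\lceil2(\alpha+B)\rceil$ stars, and give the edges of star $i$ the requirement $2^{-i}$. Choose $k$ with $q^k<2^{-r}$, so that each star is a class. Selecting the center of star $i$ with probability $2^{-i}$ shows that $\mathrm{OPT}\le1$.

A fair lottery of expected weight at most $\alpha+B$ selects some center with probability at most $1/2$. Let $Z$ count the covered edges of that star, and let $\mathcal E$ be the event that its center is not selected. Fairness gives $\mathbb EZ\ge2^{-r}\Delta$. On $\mathcal E$, each covered edge of the star needs its own leaf, so $\mathbb E[Z\mathbf 1_{\mathcal E}]\le\alpha+B$. By Lemma 1(ii),

$$
\sqrt{2\pi\beta\Delta}\ge\mathbb E\big[(\mathbb EZ-Z)\mathbf 1_{\mathcal E}\big]\ge2^{-r-1}\Delta-(\alpha+B).
$$

Thus $\beta=\Omega(\Delta)$. □

With $\alpha=B=2$, eight stars rule out $\beta=\Theta(\kappa)$ at weight $f\,\mathrm{OPT}+2\ell$. The argument for that claim eliminates some element variables by substitution, and concentration of the remaining variables does not control the coverage of the eliminated elements. The example is consistent with the bound $\beta=O(\Delta)$ and shows that it is tight.

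## A Omitted Proof from Section 5

*Proof of Lemma 4.* By continuity we may assume $g>0$. Put $s_0=2\ln(1/(\varepsilon b))\ge1$, so that $A=16s_0/\delta$.

**One coordinate.** By scaling, take $g(0)=1$ and $g(1)=e^s$. Define

$$
\Lambda_p(s)=\ln(1-p+pe^s)-ps\ge0.
$$

Since $x=a(1-\varepsilon)+(1-a)b$, the linear terms cancel, and the claim is equivalent to

$$
G(s):=a\Lambda_{1-\varepsilon}(s)+(1-a)\Lambda_b(s)-A\Lambda_x(s/A)\ge0.
$$

First suppose $|s|\le s_0$. We have $\Lambda_b(0)=\Lambda_b'(0)=0$ and $\Lambda_b''(s)\ge b(1-b)e^{-|s|}$. Also $e^{-u}-1+u\ge u^2/(2+u)$ for $u\ge0$. As $(1-a)(1-b)\ge3/8$, integrating twice gives

$$
(1-a)\Lambda_b(s)\ge\frac38\cdot\frac{bs^2}{3s_0}=\frac{2as^2}A.
$$

For $|u|\le1$, we have $\Lambda_x(u)\le x(e^u-1-u)\le2au^2$. Hence $A\Lambda_x(s/A)\le2as^2/A$, and $G(s)\ge0$.

Next suppose $|s|\ge s_0$. Write $\sigma(u)=e^u/(1+e^u)$ and $l_p=\ln(p/(1-p))$. Then

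$$
G'(s)=a\,\sigma(s+l_{1-\varepsilon})+(1-a)\,\sigma(s+l_b)-\sigma(s/A+l_x).
$$

The numbers $l_b\le l_x\le l_{1-\varepsilon}$ lie in $[\ln b,\ln(1/\varepsilon)]$, an interval of length $s_0/2$. Meanwhile $|s-s/A|\ge s_0/2$. Since $\sigma$ is increasing, $G'(s)\ge0$ for $s\ge s_0$ and $G'(s)\le0$ for $s\le-s_0$. Therefore $G\ge0$ everywhere.

**Induction on $R$.** Write $\mathrm{GM}(h)=\exp(\mathbb E_{\nu_a}\ln h)$ for the geometric mean, which is superadditive on positive functions. For $e\in\{0,1\}$, let $h_e$ be the result of applying $T$ to $g(\cdot,e)$ in the first $R-1$ coordinates. Apply the one-coordinate inequality in the last coordinate, and then superadditivity:

$$
\begin{aligned}
\mathrm{GM}(Tg)^{1/A}&\ge\mathrm{GM}\big((1-x)h_0^{1/A}+xh_1^{1/A}\big)\\
&\ge(1-x)\,\mathrm{GM}(h_0)^{1/A}+x\,\mathrm{GM}(h_1)^{1/A}.
\end{aligned}
$$

By the induction hypothesis, the right side is at least $\mathbb E_{\nu_x}g^{1/A}$. □
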